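# Diluted long-range spin glasses in a uniform field have a transition in the overlap between two real replicas, and a de Almeida–Thouless transition, at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising spin glass chain of length $N=2^n$ in which sites at distance $r$ share a bond with probability $(1+r/\ell)^{-\rho}$, with $1<\rho<2$. Bonds carry Gaussian couplings and the field is uniform. Temperatures are measured in units of the mean-field critical temperature at zero field.

For $q<1-T$ and large enough connectivity, kept fixed as $N\to\infty$, we prove that two real replicas constrained to overlap $q$ spontaneously break their exchange symmetry, whatever the field. They do not when $q$ is close to one. In a strong field this transition takes place inside the paramagnetic phase.

Without the constraint, we prove that the spin glass susceptibility is proportional to $N$ at any point with $h>0$ strictly below the mean-field de Almeida–Thouless line, again for large enough connectivity. Both results cover the non-mean-field range $\rho>4/3$. They follow from one inequality, valid for every $\ell\ge1$, which turns local order into long-range order.

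## I. Introduction

Whether the de Almeida–Thouless (dAT) transition [1] survives outside mean-field theory is an old question. Much of the evidence comes from chains with power-law interactions [2], and especially from their diluted versions, whose finite connectivity makes large sizes accessible. For $\rho>4/3$ the simulations have been read both in favor of a transition in a field [3] and against it [4].

Dilucca, Leuzzi, Parisi, Ricci-Tersenghi and Ruiz-Lorenzo [5] proposed to treat the overlap between two real replicas as a control parameter. They used the formalism of Ref. [6] for the truncated Sherrington–Kirkpatrick (SK) model. They found that, even in the paramagnetic phase, the symmetry between the replicas breaks below an overlap $p_d^*=1-T+O(q_{\rm EA}^2)$, which meets the equilibrium overlap on the dAT line. They then gave numerical evidence for both transitions in a diluted chain.

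On the rigorous side, the dAT line of the SK model is established [7,8]. Local overlaps are understood in the Kac limit [9] and in high dimension [10]. Very recently Franz, Parisi and Ricci-Tersenghi [11] proved replica symmetry breaking at low temperature, for $1<\rho<2$, in the hierarchical model and in the fully connected ring; see also Ref. [12]. The models of Ref. [11] have Gaussian couplings and a Gaussian random field, possibly zero. Their disorder is therefore Gaussian and gauge invariant.

Both properties fail in the setting of Ref. [5]. The uniform field and the constraint remove the symmetry that makes all configurations equivalent on average. Dilution leaves only a sparse set of long bonds, whose energy is not a Gaussian function of the overlap.

Here we prove that both transitions exist in the diluted chain, for Gaussian bonds and large finite connectivity. To our knowledge, neither the transition in the overlap in a finite-dimensional model nor a spin glass phase in the diluted chain had been proved.

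We use two tools from recent work: the log-concavity of the disorder given a configuration [10,13], and a concavity theorem of Boursier, Chen, Ho, Issa and Mourrat [13]. The underlying mechanism is overlap locking [14]. We add three ingredients:

- pinning fields that depend on the configuration, which replace the missing symmetry;
- an entropy argument showing that the rare, very weak bonds measure the squared overlap;
- an instability criterion for constrained replicas that requires no solution of the mean-field model.

Section II states the results. Section III proves order at the scale $\ell$, and Section IV carries it to the scale $N$. Section V treats the paramagnetic side.

## II. Two real replicas on the diluted chain

### A. The model and the results

Fix $1<\rho<2$ and $\ell\ge1$, and set
$$p(r)=(1+r/\ell)^{-\rho},\qquad z=2\sum_{r\ge1}p(r).$$
The mean connectivity $z$ is at least $1$ and is of order $\ell$. The sites are $1,\dots,N$, where $N$ is a power of two.

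Independently for each pair, $n_{ij}=1$ with probability $p(|i-j|)$ and $n_{ij}=0$ otherwise. The coupling $J_{ij}$ is $n_{ij}$ times an independent centered Gaussian of variance $1/z$. The Hamiltonian is
$$\mathcal H(\mathbf s)=-\sum_{i<j}J_{ij}s_is_j-h\sum_i s_i ,\qquad s_i=\pm1 .$$

A pair $\sigma=(\mathbf s,\mathbf t)$ has weight $e^{-\beta\mathcal H(\mathbf s)-\beta\mathcal H(\mathbf t)}$, with $\beta=1/T$. The pair is either *free*, or *constrained* in each sample to an attainable value $q$ of $N^{-1}\sum_i s_it_i$. Thermal averages are written $\langle\cdot\rangle$, and a prime denotes an independent copy of the pair. Put
$$a_i=\frac{s_i+t_i}2,\qquad d_i=\frac{s_i-t_i}2,\qquad x_i=(a_i,d_i)^{\mathsf T}.$$
Then $|x_i|=1$ and $s_is_j+t_it_j=2x_i\cdot x_j$. Exchanging the replicas sends $d$ to $-d$. The order parameter of this symmetry is
$$\Delta_N=\frac1{N^2}\sum_{i,j}\mathbb E\langle d_id_j\rangle^2 .$$
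In the notation of Ref. [5], it detects the breaking of $p(x)=q(x)$.

For the free pair, $\langle d_id_j\rangle=\chi_{ij}/2$ with $\chi_{ij}=\langle s_is_j\rangle-\langle s_i\rangle\langle s_j\rangle$. Hence the spin glass susceptibility is
$$\chi_{\rm SG}\equiv \frac1N\sum_{i,j}\mathbb E\chi_{ij}^2=4N\Delta_N .$$

**Theorem 1.** Let $T>0$ and $-1\le q_0<1-T$. There are $c>0$ and $\ell_0$, depending only on $\rho,T,q_0$, with the following property. For every $\ell\ge\ell_0$, every $h$ and all constraints $q=q_N\le q_0$, we have $\liminf_N\Delta_N\ge c$.

**Theorem 2.** Let $h>0$, let $Z$ be a standard Gaussian, and let $q_{\rm RS}$ solve $q=\mathbb E\tanh^2(\beta h+\beta\sqrt q\,Z)$. Assume that
$$\beta^2\,\mathbb E\cosh^{-4}(\beta h+\beta\sqrt{q_{\rm RS}}\,Z)>1. \tag{1}$$
Then there are $c>0$ and $\ell_0$ such that $\liminf_N\chi_{\rm SG}/N\ge c$ for every $\ell\ge\ell_0$.

**Theorem 3.** For all $T>0$ and $\ell\ge1$ there are $\delta,h_0,C>0$ such that the following holds for every $N$.

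(a) For every $h$ and every constraint $q\ge1-\delta$, we have $\Delta_N\le C/N$.

(b) For $h\ge h_0$, we have $\chi_{\rm SG}\le4$, and the mean overlap of the free pair is at least $1-\delta/2$.

(c) If $T>1$, then $\chi_{\rm SG}\le(1-\beta^2)^{-1}$ for every $h$.

Take $T<2$, then $\ell$ large, then $h$ large. The model is paramagnetic, and the constrained pair is disordered in a neighborhood of the mean equilibrium overlap. Lowering $q$ produces long-range order. Theorems 2 and 3 likewise give a transition of the unconstrained chain, in $T$ or in $h$.

To state the central estimate, define the $2\times2$ overlap matrix of a block $B$,
$$R_B=\frac1{|B|}\sum_{i\in B}x_ix_i'^{\mathsf T},$$
and call $R_B^{d\cdot}$ its $d$ row. Matrix norms and scalar products are Frobenius ones. For a power of two $L\le N$, cut the chain into blocks of length $L$ and set
$$D(L)=\frac LN\sum_B\mathbb E\langle|R_B^{d\cdot}|^2\rangle .$$

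**Theorem 4.** There are $c,C>0$, depending only on $\rho$ and $T$, such that
$$D(L)\le\Delta_N^{1/4}+CL^{-c}\qquad\text{whenever }\ell^{1/\rho}\le L\le N .$$
This holds for every $\ell\ge1$ and every $h$, for the free pair and for every constraint.

### B. Cascades with a prescribed law of the configuration

Let $\Sigma$ be a finite set. A *cascade* $\mathsf K$ is a finite family of positive semidefinite matrices $\mathsf K_m(\sigma,\sigma')$, labelled by *levels* $m\in[0,1)$. We write $\mathsf K^u=\sum_{m\le u}\mathsf K_m$.

We realize $\mathsf K_m$ as the covariance of a field $g_m\cdot\phi_m(\sigma)$, with independent standard Gaussian vectors $g_m$. Summands of a cascade are realized independently. Let $\mathcal F_u$ be generated by the $g_m$ with $m\le u$.

Given $V\in\mathbb R^\Sigma$, Parisi's recursion defines a right-continuous process $X_u$, constant between levels:
$$X_1=\log\sum_\sigma e^{V(\sigma)+\sum_m g_m\cdot\phi_m(\sigma)},\qquad X_{m^-}=\frac1m\log\mathbb E_{g_m}e^{mX_m}\quad(m>0).$$
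Set $F(V,\mathsf K)=\mathbb EX_0$. Let $Q$ be the law of $(g,\sigma)$ with density
$$\exp\Big(V(\sigma)+\sum_mg_m\cdot\phi_m(\sigma)-\int_0^1X_u\,du\Big) \tag{2}$$
relative to the Gaussian measure times the counting measure. We write $E$ for expectation under $Q$.

Under $Q$ the vector $g_0$ is standard Gaussian. Given the lower levels, $g_m$ has density proportional to $e^{-|g_m|^2/2+mX_m}$. Given all levels, $\sigma$ has the Gibbs law. We need three facts.

First, $\nabla_VX_u=Q(\sigma=\cdot\,|\mathcal F_u)$, and
$$\nabla^2X_{m^-}=E[\nabla^2X_m|\mathcal F_{m^-}]+m\,{\rm Cov}(\nabla X_m|\mathcal F_{m^-}). \tag{3}$$
With $e_\sigma$ the basis vectors of $\mathbb R^\Sigma$, it follows that
$$u\,{\rm Cov}(e_\sigma|\mathcal F_u)\preceq\nabla_V^2X_u\preceq{\rm Cov}(e_\sigma|\mathcal F_u).$$

Second, $X_u$ is convex in $g$. By (2) and the Brascamp–Lieb inequality [15], applied also after linear tilts, every vector $\xi$ satisfies
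$${\rm Var}(\xi\cdot g\,|\sigma)\le|\xi|^2,\qquad \log E\big[e^{\xi\cdot(g-E[g|\sigma])}\big|\sigma\big]\le|\xi|^2/2 . \tag{4}$$

Third, integration by parts in (2) gives
$$E[g_m|\mathcal G]=\phi_m(\sigma)-\int_m^1E\big[E[\phi_m|\mathcal F_t]\,\big|\,\mathcal G\big]\,dt . \tag{5}$$
Here $\mathcal G$ is generated by $\sigma$, or by $\sigma$ and $\mathcal F_u$ with $u<m$.

Now fix a law $\nu$ of full support on $\Sigma$, and define
$$|\mathsf K|=\sum_\sigma\nu(\sigma)\mathsf K^1(\sigma,\sigma),\qquad 
\mathcal E(\mathsf K)=\min_V\{F(V,\mathsf K)-\nu\cdot V\}-\tfrac12|\mathsf K| .$$
Modulo constants, the function being minimized is strictly convex by (3), and coercive because $F\ge\max V$. Let $Q_{\mathsf K}$ be the law (2) at the minimizer. *Under $Q_{\mathsf K}$ the configuration has law $\nu$, for every $\mathsf K$.*

The *two-copy average* $[\,\cdot\,]_{\mathsf K}$ is defined as follows. Draw $u$ uniformly in $[0,1]$. Then draw two samples of $Q_{\mathsf K}$ that share $\mathcal F_u$ and are conditionally independent given it. Call their configurations $\sigma,\sigma'$.

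We abbreviate $[\mathsf A^u(\sigma,\sigma')]$ to $[\mathsf A]$. For a cascade $\mathsf A$, positivity gives $0\le[\mathsf A]_{\mathsf K}\le|\mathsf A|$. If $\mathsf A=\mathsf K'-\mathsf K$ is a difference of cascades, Gaussian interpolation and (5) give
$$\frac d{d\theta}\mathcal E(\mathsf K+\theta\mathsf A)=-\tfrac12[\mathsf A]_{\mathsf K+\theta\mathsf A},\qquad0\le\theta\le1. \tag{6}$$

**Lemma 1** (Ref. [13]). The function $\mathcal E$ is concave. In particular,
$$[\mathsf K'-\mathsf K]_{\mathsf K'}\ge[\mathsf K'-\mathsf K]_{\mathsf K}.$$

This is the convexity statement in Theorem 1.1 of Ref. [13], applied to one vector spin with values $e_\sigma$. The Appendix gives a proof for completeness.

**Lemma 2.** Let $\mathsf H$ consist of a single field $g\cdot\phi(\sigma)$ at level $0$, and let $\mathsf K$ be any cascade. Let $\gamma$ be the Gaussian law of the variables of $\mathsf K$. Then the relative entropy satisfies ${\rm KL}(Q_{\mathsf H+\mathsf K}\|Q_{\mathsf H}\otimes\gamma)\le|\mathsf K|$. Moreover, for every vector function $\psi$,
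$$\big|[\psi(\sigma)\cdot\phi(\sigma')]_{\mathsf H+\mathsf K}-[\psi(\sigma)\cdot\phi(\sigma')]_{\mathsf H}\big|\le\max|\psi|\,\sqrt{2|\mathsf K|}.$$

*Proof.* Tildes refer to $\mathsf H+\mathsf K$. Each $m\tilde E(\tilde X_m-\tilde X_{m^-})$ is a relative entropy, hence nonnegative. Together with Jensen's inequality this gives
$$\tilde E\tilde X_u\ge F(\tilde V,\mathsf H+\mathsf K)\ge F(\tilde V,\mathsf H).$$
By (5), the fields of $\mathsf K$ have total mean $|\mathsf K|-[\mathsf K]\le|\mathsf K|$. Therefore (2) gives
$${\rm KL}\le|\mathsf K|+\{F(V,\mathsf H)-\nu\cdot V\}-\{F(\tilde V,\mathsf H)-\nu\cdot\tilde V\}\le|\mathsf K|,$$
since $V$ is the minimizer for $\mathsf H$.

Both laws have marginal $\nu$. By (4) and the entropy inequality, their means of $\psi(\sigma)\cdot g$ differ by at most $\max|\psi|\sqrt{2|\mathsf K|}$. By (5), each mean equals $\nu(\psi\cdot\phi)-[\psi(\sigma)\cdot\phi(\sigma')]$. ∎

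## III. Order at the scale of the interaction range

### A. Reduction to a smooth kernel

Let $w_{ij}=p(|i-j|)/(z+1)$, diagonal included. Its row sums are at most one. By Pólya's criterion it is positive semidefinite, so $0\preceq w\preceq1$. Define
$$(f,f')=\frac1N\sum_{i,j}w_{ij}f_i\cdot f_j',\qquad\|f\|_w^2=(f,f).$$

In this Section $L$ is the smallest power of two with $L\ge\ell^{1/\rho}$, and $\bar f$ is the function obtained by averaging $f$ on blocks of length $L$. The symbol $o(1)$ denotes an error whose absolute value, averaged over the graph, vanishes when first $N\to\infty$ and then $\ell\to\infty$. Uniformly in $f,f'\in[-1,1]^N$,
$$\frac1{Nz}\sum_{i\ne j}n_{ij}f_if_j'=(f,f')+o(1),\qquad (f,f')=(\bar f,f')+o(1),\qquad(f,1)=\frac1N\sum_if_i+o(1). \tag{7}$$

For the first relation it suffices to consider the $4^N$ choices of signs. For each choice, the centered sum has log-moment generating function at most $C\lambda^2Nz$ when $|\lambda|\le1$. Taking $\lambda=z^{-1/2}$ bounds the expected maximal error by $Cz^{-1/2}$. The second relation follows from $\sum_j|w_{ij}-w_{i'j}|\le2|i-i'|/z$ and $L/\ell\to0$. The third holds because the average row sum tends to one.

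Put $r_i=x_ix_i'^{\mathsf T}$ and $D_*=\mathbb E\langle\|r^{d\cdot}\|_w^2\rangle$. By (7) and $w\preceq1$, we have $D_*\le D(L)+o(1)$. Theorem 4 then yields
$$D_*\le\Delta_N^{1/4}+o(1). \tag{8}$$
To prove Theorems 1 and 2 it remains to bound $D_*$ below.

We condition on the graph. The couplings then form a level-$0$ cascade $\mathsf H$. We take for $\nu$ the Gibbs measure averaged over the couplings, so that $Q_{\mathsf H}$ is the model itself.

### B. The model with constrained replicas

Here $\sum_id_i^2=\mu N$ with $\mu=(1-q)/2$. By (7), $\mathsf H=2\beta^2N\|r\|_w^2+o(N)$.

We introduce two more cascades. The first is $\mathsf S=2\beta^2N\|r^{aa}\|_w^2$, at level $0$. The second, $\mathsf F$, is the field $\sum_i\zeta_id_i$ at a level $m\in(0,1)$. For $y>0$ we compare $\mathsf H$, $\mathsf S$ and $\mathsf S+y\mathsf F$.

By Lemma 1, $\mathcal E(\mathsf S)$ lies below the tangent at $\mathsf H$. The entries $r^{ad}$ and $r^{da}$ have the same law, so
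$$\mathcal E(\mathsf S)\le\mathcal E(\mathsf H)+2\beta^2N\langle\|r^{d\cdot}\|_w^2\rangle+o(N). \tag{9}$$

Next we interpolate in the manner of Guerra [16]. Let $b=N^{-1}\sum_ir_i^{dd}$. By Cauchy–Schwarz and (7), $\|r^{dd}\|_w^2\ge b^2-o(1)$. Hence, pointwise,
$$N^{-1}(\mathsf H-\mathsf S-y\mathsf F)^u\ge2\beta^2b^2-yb\,1_{u\ge m}-o(1)\ge-\frac{y^2}{8\beta^2}1_{u\ge m}-o(1).$$
Integrating (6) gives
$$\mathcal E(\mathsf S+y\mathsf F)\ge\mathcal E(\mathsf H)-N(1-m)\frac{y^2}{16\beta^2}-o(N). \tag{10}$$

Finally, under $Q_{\mathsf S+y\mathsf F}$ put $M=E[d|\mathcal F_m]$ and $Y=E|M|^2/N\le\mu$. Equation (5) gives
$$E\,\zeta\cdot M=E\,\zeta\cdot d=N\sqrt y\,\big(\mu-(1-m)Y\big)\ge N\sqrt y\,m\mu .$$
Integration by parts in the conditional law of $\zeta$ gives
$$E|\zeta|^2=N+m\sqrt y\,E\,\zeta\cdot M\le N(1+y).$$
By Cauchy–Schwarz, $Y\ge ym^2\mu^2/(1+y)$. Since $[\mathsf F]=N(1-m)Y$, integrating (6) in $y$ yields
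$$\mathcal E(\mathsf S+y\mathsf F)\le\mathcal E(\mathsf S)-N(1-m)\frac{y^2m^2\mu^2}{4(1+y)}. \tag{11}$$

Combining (9)–(11) and averaging over the graph,
$$2\beta^2D_*\ge\frac{(1-m)y^2}4\left(\frac{m^2\mu^2}{1+y}-\frac1{4\beta^2}\right)-o(1).$$
Now $2\beta\mu\ge\beta(1-q_0)>1$. The bracket is therefore positive for $m$ close to $1$ and $y$ small. All errors are uniform in $h$ and $q$. Together with (8), this proves Theorem 1. ∎

### C. Free replicas below the dAT line

For the free pair,
$$2D_*=\frac1N\sum_{i,j}w_{ij}\,\mathbb E\,\chi_{ij}\langle s_is_j\rangle. \tag{12}$$
We may therefore work with a single replica. In this subsection $\sigma=\mathbf s$, $V_0=\beta h\sum_is_i$ and $\kappa_i=s_is_i'$. Thus $\mathsf H=\frac12\beta^2N\|\kappa\|_w^2+o(N)$.

Let $q:[0,1)\to[0,1]$ be a nondecreasing, right-continuous step function. Let $\Phi_q(y)$ be the value of $F$ for one spin, with $V=ys$ and cascade $\beta^2q(u)ss'$. The Parisi formula [16,17] states that the limiting SK pressure is $f_{\rm SK}=\inf_q\mathcal P(q)$, where
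$$\mathcal P(q)=\Phi_q(\beta h)-\frac{\beta^2}2q(1^-)+\frac{\beta^2}4\Big(1+\int q^2\Big).$$
Under (1), $f_{\rm SK}$ is strictly smaller than the infimum over constant functions [7]. Also, $\mathcal P$ is Lipschitz in $L^1$ [16]. Hence there is $v_0>0$ such that, for each small $\eta>0$, some $q$ satisfies
$$\mathcal P(q)\le f_{\rm SK}+\eta,\qquad\int q^2-\hat q^2\ge v_0,\qquad\text{where }\hat q=\int q .$$
We fix this $q$ before taking the limits in $N$ and $\ell$.

We also need $m_0\equiv\Phi_q'(\beta h)\ge c>0$, uniformly in $q$. The function $\Phi_q$ is even. By (3), $E\cosh^{-2}(y+Y)\le\Phi_q''(y)\le1$, where $Y$ is the total cascade field on the spin. By (4) and (5), $EY^2\le\beta^2+4\beta^4$. These bounds give the claim.

*Interpolation.* Let $f_N=N^{-1}\mathbb E\log\sum_{\mathbf s}e^{-\beta\mathcal H}$. By (7), $\|\kappa\|_w^2\le N^{-1}\sum_i\bar\kappa_i^2+o(1)$, with equality up to $o(1)$ when $\mathbf s=\mathbf s'$. Gaussian comparison with independent SK models on the blocks gives $f_N\ge f_{\rm SK}-o(1)$, as in Ref. [9].

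Let $\mathsf G^u=\beta^2q(u)\sum_i\kappa_i$, and define $\delta\ge0$ by
$$\mathcal E(\mathsf G)=F(V_0,\mathsf G)-\nu\cdot V_0-\tfrac12|\mathsf G|-N\delta .$$
Write $[\,\cdot\,]_\theta$ for the two-copy average at $(1-\theta)\mathsf H+\theta\mathsf G$. Since $F(V_0,\mathsf G)=N\Phi_q(\beta h)$, equation (6) gives
$$\mathbb E\delta+\frac{\beta^2}4\int_0^1\mathbb E\big[\|\kappa-q(u)\|_w^2\big]_\theta\,d\theta=\mathcal P(q)-f_N+o(1)\le\eta+o(1). \tag{13}$$
From now on, $\simeq$ denotes equality up to errors that vanish when we also let $\eta\to0$. By (13), some $\theta\le\sqrt\eta$ satisfies
$$\mathbb E\big[\|\kappa-q(u)\|_w^2\big]_\theta\simeq0. \tag{14}$$

*Block magnetizations.* Put $W=\lambda\sum_i|\bar s_i-m_0|$. By the definition of $\mathcal E$,
$$\nu\cdot W\le F(V_0+W,\mathsf G)-F(V_0,\mathsf G)+N\delta .$$
The blocks decouple on the right. In each block we bound $e^{|y|}$ by $e^y+e^{-y}$.

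Replacing this sum by a maximum costs $\log2$. Moving the maximum through a level $m>0$ costs $m^{-1}\log2$. At level $0$ it costs $O(\sqrt L)$, because both competitors are sums of $L$ independent terms. Since $\Phi_q''\le1$, the difference of the two free energies is at most $N(\lambda^2/2+o(1))$. Taking $\lambda=\sqrt\eta$ gives
$$\mathbb E\,\nu\Big(\frac1N\sum_i|\bar s_i-m_0|\Big)\simeq0. \tag{15}$$

*Return to $\theta=0$.* The cascades at $0$ and at $\theta$ are both perturbations of $(1-\theta)\mathsf H$, of mean size $O(\theta N)$. Given $b:\Sigma\to[-1,1]^N$, apply Lemma 2 to each of them with $\psi_{ij}=n_{ij}z^{-1/2}(b_is_j+b_js_i)$. Using (7),
$$\mathbb E[(b(\sigma)s',\kappa)]_0\simeq\mathbb E[(b(\sigma)s',\kappa)]_\theta . \tag{16}$$
The choice $b=s$, together with (14), gives $\mathbb E[\|\kappa\|_w^2]_0\simeq\int q^2$.

Next let $\tilde\kappa(\sigma)$ be the conditional mean of $\kappa$ given $\sigma$ at $\theta=0$. Let $b$ be the block average of $(\tilde\kappa-\hat q)/2$. In both systems $\sigma'$ has law $\nu$. By (7) and (15) we may thus replace $s'$ by $m_0$ on both sides of (16), and then divide by $m_0$. Since $u$ is independent of $\sigma$, (14) gives $\mathbb E[(b,\kappa-\hat q)]_0\simeq0$. This says $\mathbb E\,\nu(\|\tilde\kappa-\hat q\|_w^2)\simeq0$. Consequently
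$$\mathbb E\big[\|\kappa-\tilde\kappa\|_w^2\big]_0\simeq\int q^2-\hat q^2\ge v_0 . \tag{17}$$

At least half of this variance is thermal. Indeed, fix $\sigma$ and a function $f$ on $\Sigma$. By Prékopa's theorem [15], the function
$$\lambda\mapsto\log\mathbb E_g\Big[e^{-\beta\mathcal H(\sigma)}\Big/\sum_\tau e^{-\beta\mathcal H(\tau)+\lambda f(\tau)}\Big]$$
is concave. Its second derivative at zero gives
$${\rm Var}(\langle f\rangle\,|\,\sigma)\le E[\langle f^2\rangle-\langle f\rangle^2\,|\,\sigma].$$
Apply this to the components of $w^{1/2}\kappa$, viewed as functions of $\sigma'$. By (12), the left side of (17) is at most $4D_*$. Together with (8), this proves Theorem 2. ∎

## IV. From local order to long-range order

We now prove Theorem 4. Constants depend only on $\rho$ and $T$. We may assume that $L$ is large and that $L<N$. Set
$$\alpha=\frac{2-\rho}{10},\qquad\Lambda_j=L^{(1+\alpha)^j},\qquad\epsilon_j=\Lambda_j^{-\alpha}.$$
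Let $n$ be the first index with $\Lambda_n\ge N$. For $0\le j\le n$, let $L_j$ be the largest power of two not exceeding $\min(\Lambda_j,N)$. We call the blocks of length $L_j$ the *$j$-blocks*. Then $L_0=L$, $L_n=N$, and
$$\tfrac12\Lambda_j^{1-\alpha}\le L_j\le\Lambda_j,\qquad\sum_j\epsilon_j\le\tfrac12,\qquad p(L_j)/z\ge cL_j^{-\rho}. \tag{18}$$
The last bound uses $L^\rho\ge\ell$.

### A. The weak bonds measure the squared overlap

Let $\pi_j=\epsilon_j^2p(L_j)$. The density of $\mathcal N(0,\epsilon^2/z)$ is at most $\epsilon^{-1}$ times that of $\mathcal N(0,1/z)$. By (18), we can therefore generate the couplings as follows, independently for each pair of sites.

- For every $j$ such that the pair lies in a $j$-block, it receives the mark $j$ with probability $\pi_j$. Different marks exclude each other.
- A pair with mark $j$ has coupling $\mathcal N(0,\epsilon_j^2/z)$.
- An unmarked pair has the remaining part of the original law.

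We freeze the marks and the unmarked couplings. The marked couplings then form a level-$0$ cascade $\mathsf H$. A pair $e=\{i,i'\}$ with mark $j$ contributes $\phi_e=\lambda_j\,x_i\cdot x_{i'}$, where $\lambda_j=2\beta\epsilon_j/\sqrt z$.

In this Section $\nu$ is the Gibbs measure $G$ of the pair of replicas, averaged over the marked couplings. Again $Q_{\mathsf H}$ is the model itself.

Let $U$ be the $2\times2$ identity or the projection on the $d$ component. Summing over $j$-blocks, define
$$\mathcal R_j^U=\frac{L_j}N\sum_B|UR_B|^2 .$$

**Lemma 3.** Let $\mathsf K$ be a cascade, depending arbitrarily on the frozen data, with $|\mathsf K|\le3N\Lambda_j^{5\alpha-1}$. Then
$$\big|\mathbb E[\mathcal R_j^U]_{\mathsf H+\mathsf K}-\mathbb E\langle\mathcal R_j^U\rangle\big|\le C\sqrt{\epsilon_j}.$$

*Proof.* Sums over $e=\{i,i'\}$ run over the pairs inside $j$-blocks. Let $\iota_e$ be the indicator of the mark $j$, and put
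$$f_e=(x_i\cdot Ux_{i'})(x_i'\cdot x_{i'}'),\qquad b=\tfrac12\pi_jNL_j,\qquad\hat{\mathcal R}=\frac1b\sum_e\iota_ef_e .$$
Then $|f_e|\le1$, and $b^{-1}\sum_e\pi_jf_e=\mathcal R_j^U+O(1/L_j)$. By (18),
$$b\lambda_j^2\ge cN\epsilon_j^4L_j^{1-\rho}\ge cN\Lambda_j^{6\alpha-1}.$$
Thus $|\mathsf K|\le C\epsilon_jb\lambda_j^2$. Lemma 2 with $\psi_e=\iota_e\,x_i\cdot Ux_{i'}$ gives
$$\mathbb E\big|[\hat{\mathcal R}]_{\mathsf H+\mathsf K}-[\hat{\mathcal R}]_{\mathsf H}\big|\le C\sqrt{\epsilon_j}. \tag{19}$$

It remains to replace $\iota_e$ by $\pi_j$, although the measure depends on the marks. On each pair with mark $j$, resample the coupling from its law conditional on not having that mark. The resulting couplings $\hat J$, and their Gibbs measure $\hat G$, are independent of $(\iota_e)$. Moreover,
$$\big|\log(G/\hat G)\big|\le4\beta\sum_e\iota_e(|J_e|+|\hat J_e|).$$
We have $\mathbb E|\hat J_e|\le2p(|i-i'|)/\sqrt z$, and
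$$\sum_ep(|i-i'|)\le\tfrac12N\min(z,L_j)\le\tfrac12N\sqrt{zL_j}.$$
So the bound on $|\log(G/\hat G)|$ has mean at most $Cb(\epsilon_j+L_j^{-1/2})\le Cb\epsilon_j$.

Let $G_u$ be the law of $\sigma$ given $\mathcal F_u$ under $Q_{\mathsf H+\mathsf K}$. By Lemma 2 and the chain rule, $E\,{\rm KL}(G_u\|G)\le|\mathsf K|\le Cb\epsilon_j$. The couplings keep their original law under $Q_{\mathsf H+\mathsf K}$, because they sit at level $0$. Hence ${\rm KL}(G_u^{\otimes2}\|\hat G^{\otimes2})$ has mean at most $Cb\epsilon_j$.

Let $S=\sum_e(\iota_e-\pi_j)f_e$. For fixed $\sigma,\sigma'$ and $|\lambda|\le1$, we have $\mathbb Ee^{\lambda S}\le e^{\lambda^2b}$. The entropy inequality and the independence of $\hat G$ give
$$\lambda\,\mathbb E[S]_{\mathsf H+\mathsf K}\le Cb\epsilon_j+\log\mathbb E\,\hat G^{\otimes2}(e^{\lambda S})\le Cb\epsilon_j+\lambda^2b .$$
With $\lambda=\pm\sqrt{\epsilon_j}$ we obtain $|\mathbb E[S]_{\mathsf H+\mathsf K}|\le Cb\sqrt{\epsilon_j}$. The same holds for $\mathsf K=0$. Together with (19), this proves the lemma. ∎

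### B. Locking the overlap conditioning on the configuration

For a block $B$, let $v=v_B(\sigma)$ be the $2\times|B|$ matrix with columns $x_i/\sqrt{|B|}$. Then $|v|=1$ and $R_B=vv'^{\mathsf T}$.

The *locking field of order $k$* on $B$ consists of independent fields $k^{3/2}\zeta_l\cdot v$ at the levels $l/k$, for $0\le l<k$. Its size $|\cdot|$ is $k^4$.

The first two steps below are close to the overlap concentration of Ref. [13], where a symmetry removes the conditioning on $\sigma$. We keep the conditioning and build from it a new covariance.

**Lemma 4.** Consider any cascade containing this locking field. Put $M_u=E[v|\mathcal F_u]$ and $\Gamma_u=M_uM_u^{\mathsf T}$, and let $\|\cdot\|$ be the $L^2$ norm for the two-copy average. Then
$$\|R_B-\Gamma_u\|^2\le C/k. \tag{20}$$
Furthermore, there are levels $u_r$ and positive semidefinite $2\times2$ matrices $A_r(\sigma)$ such that
$$\Pi_u(\sigma,\sigma')=\sum_{r:\,u_r\le u}A_r(\sigma)A_r(\sigma')$$
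satisfies
$$\|\Pi_u(\sigma,\sigma')-R_B\|+\|\Pi_u(\sigma,\sigma)-R_B\|\le Ck^{-1/14},\qquad E\,\Pi_u(\sigma,\sigma)\preceq E\,\Gamma_u . \tag{21}$$

*Proof. Step 1.* Let $m=l/k$ with $1\le l<k$, and let $m-1/k\le u<m$. The Fisher information of the conditional law of $g_m$ is nonnegative, so
$$mE[\nabla^2_{\zeta_l}X_m|\mathcal F_u]\preceq1 .$$
By (3), $\nabla_{\zeta_l}^2X_m\succeq mk^3{\rm Cov}(v|\mathcal F_m)$. Therefore $E[{\rm Cov}(v|\mathcal F_m)|\mathcal F_u]\preceq1/k$.

The two terms of
$$R_B-\Gamma_u=(v-M_u)v'^{\mathsf T}+M_u(v'-M_u)^{\mathsf T}$$
are orthogonal. Splitting $v-M_u$ at $M_m$, each has second moment at most $E|M_m|^2-E|M_u|^2+2/k$. We integrate over $u$ and use that $E|M_u|^2$ is nondecreasing and at most one. The interval $u\ge1-1/k$ contributes at most $1/k$. This proves (20).

*Step 2.* Let $P_u(\sigma)=E[vM_u^{\mathsf T}|\sigma]$. It is the conditional mean of $R_B$ given $\sigma$ and $u$. For $1\le l\le k-2$ put
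$$\Theta_l=k^{-1/2}v(\zeta_{l+1}-\zeta_l)^{\mathsf T}.$$
By (5), for $u<l/k$,
$$E[\Theta_l|\sigma]=k\int_{l/k}^{(l+1)/k}P_t\,dt,\qquad E[\Theta_l|\mathcal F_u]=k\int_{l/k}^{(l+1)/k}E[\Gamma_t|\mathcal F_u]\,dt\succeq\Gamma_u .$$
By (4), the total variance of $\Theta_l$ given $\sigma$ is at most $4/k$. Thus
$$E|\Gamma_u|^2\le E|\Theta_l|^2\le k\int_{l/k}^{(l+1)/k}E|P_t|^2dt+\frac4k .$$
Integrating over $u\in[(l-1)/k,l/k)$ and summing over $l$ gives $\|\Gamma_u\|^2\le\|P_u\|^2+6/k$. Both $\Gamma_u$ and $P_u$ are conditional means of $R_B$. So (20) gives $\|R_B-P_u\|^2\le C/k$. Consequently
$$\int_0^1e(u)\,du\le\frac Ck,\qquad e(u)\equiv E|vM_u^{\mathsf T}-\Gamma_u|^2+E|\Gamma_u-P_u|^2 .$$

*Step 3.* Let $b=\lceil k^{1/7}\rceil$. By averaging over a shift $\omega\in[0,1)$, we can choose $u_r=(r-1+\omega)/b$, for $1\le r\le b$, so that
$$\sum_re(u_r)\le\eta^2\equiv Cb/k .$$
Write $M_{(r)}=M_{u_r}$ and $\Gamma_{(r)}=\Gamma_{u_r}$, with $M_{(0)}=0$ and $\Gamma_{(0)}=0$. Define
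$$I_r=(M_{(r)}-M_{(r-1)})(M_{(r)}-M_{(r-1)})^{\mathsf T},\qquad A_r(\sigma)=E[I_r|\sigma]^{1/2}.$$
Martingale increments are orthogonal, which gives the second assertion in (21).

The matrix $M_{(r)}M_{(r-1)}^{\mathsf T}-\Gamma_{(r-1)}$ is a conditional mean of $vM_{(r-1)}^{\mathsf T}-\Gamma_{(r-1)}$. Its $L^2$ norm is thus at most $\eta$. Hence $I_r$ is within $2\eta$ of $\Gamma_{(r)}-\Gamma_{(r-1)}$ in $L^2$. It is then within $4\eta$ of a function of $\sigma$, and so within $4\eta$ of $A_r(\sigma)^2$.

When $u\ge u_r$, the two copies share $I_r$. So $A_r(\sigma)^2$ and $A_r(\sigma')^2$ are within $8\eta$ of each other. For positive semidefinite $2\times2$ matrices, the Powers–Størmer inequality gives $|A-A'|^2\le\sqrt2\,|A^2-A'^2|$. Since $|A_r|\le2$, both $A_r(\sigma)A_r(\sigma')$ and $A_r(\sigma)^2$ are within $C\sqrt\eta$ of $\Gamma_{(r)}-\Gamma_{(r-1)}$.

Summing over $r$, both $\Pi_u(\sigma,\sigma')$ and $\Pi_u(\sigma,\sigma)$ are within $Cb\sqrt\eta$ of $\Gamma_{(r(u))}$, where $r(u)$ counts the $u_r\le u$. Finally,
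$$\|\Gamma_u-\Gamma_{(r(u))}\|^2\le4\|M_u-M_{(r(u))}\|^2\le4/b .$$
Since $b\sqrt\eta+b^{-1/2}\le Ck^{-1/14}$, this and (20) prove (21). ∎

### C. Descent through the scales

We construct cascades $\mathsf K_n,\dots,\mathsf K_0$ of increasing strength, which lock the overlap on smaller and smaller blocks. Write $[\,\cdot\,]_j$ for $[\,\cdot\,]_{\mathsf H+\mathsf K_j}$. We will show that
$$Y_j=\mathbb E\Big[\frac1N\sum_id_id_i'\Big]_j$$
can hardly increase as $j$ decreases. This quantity is linear in the sites, so it does not depend on the choice of blocks.

Let $\mathsf L_j$ be the sum, over the $j$-blocks, of the locking fields of order $\lfloor\Lambda_j^{\alpha/4}\rfloor$. By (18), $|\mathsf L_j|\le2N\Lambda_j^{2\alpha-1}$. We start from $\mathsf K_n=\mathsf L_n$.

Suppose that $\mathsf K_{j+1}$ has been defined. Apply Lemma 4 to $\mathsf H+\mathsf K_{j+1}$ on every $(j+1)$-block. Let the *pinning cascade* $\mathsf P$ consist of the independent fields
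$$\sqrt{L_{j+1}}\;g_{B,r}\cdot\big(A_{B,r}(\sigma)v_B(\sigma)\big)$$
at the levels $u_{B,r}$. Its covariance is
$$\mathsf P^u(\sigma,\sigma')=L_{j+1}\sum_B\Pi_{B,u}(\sigma,\sigma')\cdot R_B ,$$
and $|\mathsf P|\le N$ by (21). Define
$$\mathsf K_j=y_j\mathsf P+\mathsf L_j,\qquad y_j=\Lambda_j^{4\alpha-1}.$$
Then $|\mathsf K_j|\le3Ny_j\le3N\Lambda_{j+1}^{5\alpha-1}$. So Lemma 3 applies to $\mathsf K_j$ at both scales $j$ and $j+1$.

In the next three estimates, braces $\{\cdot\}_j$ denote $\mathbb E[\,\cdot\,]_j$ averaged over the $(j+1)$-blocks, and $\{\cdot\}_{j+1}$ is defined with the same blocks. We write $R=R_B$ and $\Pi=\Pi_{B,u}(\sigma,\sigma')$, and we put
$$S=\{|R|^2\}_{j+1},\qquad\delta_j=\Lambda_j^{-\alpha/56}.$$

First, Lemma 3 at scale $j+1$, applied to both cascades, gives
$$\{|R|^2\}_j\le S+C\delta_j. \tag{22}$$

Second, Lemma 1 and the bounds $0\le[\mathsf A]\le|\mathsf A|$ give
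$$y_j\big([\mathsf P]_j-[\mathsf P]_{j+1}\big)\ge-|\mathsf L_j|-|\mathsf K_{j+1}|\ge-CNy_j\Lambda_j^{-\alpha/2}.$$
By (21), it follows that
$$\{\Pi\cdot R\}_j\ge\{\Pi\cdot R\}_{j+1}-C\delta_j\ge S-C\delta_j. \tag{23}$$

Third, let $\mathbf A$ and $\mathbf A'$ be the matrices obtained by stacking the $A_r(\sigma)$ and the $A_r(\sigma')$ with $u_r\le u$. Then
$$|\Pi|^2=\mathbf A\mathbf A^{\mathsf T}\cdot\mathbf A'\mathbf A'^{\mathsf T}\le|\Pi_u(\sigma,\sigma)|\,|\Pi_u(\sigma',\sigma')|.$$
The law of $(\sigma,u)$ is the same in both systems. So (21) gives
$$\{|\Pi|^2\}_j\le\{|\Pi_u(\sigma,\sigma)|^2\}_{j+1}\le S+C\delta_j. \tag{24}$$

Equations (22)–(24) imply
$$\{|R-\Pi|^2\}_j\le C\delta_j .$$
In other words, the overlap of the new system is still described by the kernel built from the old one.

We also have $2\Pi^{dd}\le\Pi_u^{dd}(\sigma,\sigma)+\Pi_u^{dd}(\sigma',\sigma')$. The common marginal and the second part of (21) give $\{\Pi^{dd}\}_j\le Y_{j+1}$. Hence $Y_j\le Y_{j+1}+C\sqrt{\delta_j}$. The errors are summable, so
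$$Y_0\le Y_n+CL^{-c}. \tag{25}$$

At the largest scale, Cauchy–Schwarz and Lemma 3 give $Y_n^2\le D(N)+CL^{-c}$. Moreover,
$$D(N)=\frac1{N^2}\sum_{i,i'}\mathbb E\langle d_id_{i'}\rangle\langle x_i\cdot x_{i'}\rangle\le\Delta_N^{1/2}.$$

At the smallest scale, $0\preceq\Gamma_u\preceq1$ implies $|\Gamma_u^{d\cdot}|^2\le\Gamma_u^{dd}$. Lemma 3 and (20) then give $D(L)\le Y_0+CL^{-c}$. Together with (25), this proves Theorem 4. ∎

## V. The paramagnetic side

We prove Theorem 3. Parts (a) and (b) use disagreement percolation [18].

Let $\mathcal D=\{i:d_i\ne0\}$. Reversing $d$ on one connected component of $\mathcal D$, in the graph of bonds, preserves both the weight and the overlap. So $|\langle d_id_j\rangle|$ is at most the thermal probability that $i$ and $j$ are joined by a self-avoiding path in $\mathcal D$.

Let $S_i=\sum_j|J_{ij}|$. Suppose that, on some event, every set $A$ of sites satisfies
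$$\langle1_{A\subset\mathcal D}\rangle\le\prod_{i\in A}\epsilon\,e^{4\beta S_i}. \tag{26}$$
Put $\omega=\mathbb Ee^{8\beta|Z|/\sqrt z}$. Sum (26) over the self-avoiding paths of bonds with $k$ sites that start at $i$. By independence, the mean of this sum is at most $(\epsilon z\omega e^{z\omega})^k$. For $\epsilon$ small, the event therefore contributes at most $1$ to $\sum_j\mathbb E|\langle d_id_j\rangle|$.

(a) Here $|\mathcal D|=\mu N$ with $\mu=(1-q)/2$, and we may assume $\mu\le1/4$. By Chebyshev's inequality, $\sum_iS_i\le2N\sqrt z$ with probability $1-O(1/N)$. On this event, every configuration has at least $N/4$ sites outside $\mathcal D$ with $S_j\le4\sqrt z$.

Given a configuration with $A\subset\mathcal D$, exchange the values $x_i$, $i\in A$, with the values on an ordered tuple of distinct such sites. This preserves the overlap and the field energy. It decreases the weight by at most the factor $\prod_{i\in A}e^{4\beta S_i+16\beta\sqrt z}$. Afterwards the tuple lies in the new set $\mathcal D$, which has $\mu N$ sites.

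Counting tuples before and after the exchange gives (26) with $\epsilon=4\mu e^{16\beta\sqrt z}$. This proves (a) for small $\delta$.

(b) Replacing $x_i$ by $(1,0)^{\mathsf T}$ on $A$ gives (26) for every sample, with $\epsilon=2e^{-2\beta h}$. Thus $\chi_{\rm SG}\le4$ for large $h$. Taking $A=\{i\}$ shows that the mean overlap tends to one as $h\to\infty$, uniformly in $N$.

(c) Fix the graph and allow arbitrary site-dependent fields. As in Ref. [19], for $i\ne j$ we write
$$\chi_{ij}=(1-\langle s_i\rangle^2)\,\frac{f(J_{i\cdot})-f(-J_{i\cdot})}2 ,$$
where $f$ is the magnetization at $j$ given $s_i=1$. The odd part of $f$ has second moment at most ${\rm Var}f$. The Gaussian Poincaré inequality in $J_{i\cdot}$ therefore gives
$$\mathbb E\chi_{ij}^2\le\frac{\beta^2}z\sum_kn_{ik}\,\mathbb E\tilde\chi_{kj}^2 ,$$
where $\tilde\chi$ refers to the system with $s_i$ frozen to $1$.

By induction on the number of sites, $\mathbb E\chi_{ij}^2$ is at most the sum of $(\beta^2/z)^{\rm length}$ over the self-avoiding paths from $i$ to $j$. Averaging over the graph gives $\chi_{\rm SG}\le\sum_{k\ge0}\beta^{2k}$. ∎

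## VI. Conclusions

In the diluted chain with Gaussian bonds and large finite connectivity, the transition in the overlap and the dAT transition both exist for every $1<\rho<2$. They share one order parameter, as the picture of Ref. [5] suggests, and one inequality proves both. Our sufficient condition $q<1-T$ agrees to leading order with the value of $p_d^*$ found there. Theorem 2 rules out, for this family of models, the disappearance of the transition in a field beyond $\rho=4/3$.

Several questions remain open. We have not shown that either transition has a single threshold, nor that the critical overlap equals $q_{\rm EA}$ on the critical line of the chain. Our constraint is imposed sample by sample, as in the analytic part of Ref. [5], whereas their numerical analysis conditions the disorder-averaged measure. Finally, couplings $\pm1$ are not covered, because Lemma 3 needs arbitrarily weak bonds. For Gaussian bonds at small connectivity, such as $z=6$, Theorem 4 still applies, and what is missing is a lower bound on $D(L)$ at one large scale, uniform in $N$.

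## Appendix: proof of Lemma 1

We use the matrix-valued Prékopa theorem [20], in a form that can be checked directly.

Let $G(y)$ be a smooth positive definite matrix function, and let $\partial_0$ denote the identity operator. For vectors $u_0,u_1,\dots$ put
$$\mathcal Q=\sum_{j,k\ge0}u_j\cdot\partial_j\partial_kG\,u_k,\qquad b=\sum_{j\ge0}\partial_jG\,u_j .$$
We say that $G$ has *property N* if $\mathcal Q\le b\cdot G^{-1}b$ for all choices of the vectors. The difference of the two sides does not depend on $u_0$. Property N is preserved by linear changes of variables and by multiplication by a positive log-concave scalar.

*The Hessian of $\log\sum_{k\in I}e^{y_k}$, restricted to $\mathbf 1^\perp$, has property N.* Take $u_0=0$. Let $U$ be the symmetric part of the matrix with columns $u_j$, and let $\xi=e_k-\langle e_k\rangle$ under the Gibbs weights. The cumulant formulas give
$$\mathcal Q={\rm Var}(\xi\cdot U\xi)-2\,{\rm tr}(UGUG).$$
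Every function of $k$ is affine in $\xi$, so $b\cdot G^{-1}b={\rm Var}(\xi\cdot U\xi)$. The claim follows.

This Hessian also has bounded derivatives and is bounded below by $e^{-C(1+|y|)}$. Both bounds survive the convolutions below.

*Property N is preserved by convolution along a line* with a smooth log-concave density $\varphi$ of Gaussian decay. Indeed, $\tilde G(y,t)=G(y+te)\varphi(t)$ has property N in $(y,t)$. Fix $y$, and form $\mathcal Q(t)$ and $b(t)$ from $\tilde G$ using only the $y$ derivatives. Choose $u_0$ so that $\int b\,dt=0$, and define $w(t)$ by
$$\tilde Gw=-\int_{-\infty}^tb .$$
Apply property N with the vector $w$ in the $t$ direction. With primes denoting $t$ derivatives,
$$\mathcal Q+2w\cdot b'+w\cdot\tilde G''w\le w'\cdot\tilde Gw' .$$
Since $b=-(\tilde Gw)'$, this rearranges to
$$\mathcal Q\le(w\cdot\tilde Gw)''-w'\cdot\tilde Gw' .$$
Moreover $0\le w\cdot\tilde Gw\le Ce^{C|t|}\varphi(t)$ for large $|t|$. So $(w\cdot\tilde Gw)'$ tends to zero along sequences going to $\pm\infty$. Hence $\int\mathcal Q\,dt\le0$, which is property N for the convolution.

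*Concavity at a single level.* Let
$$f(y,K)=\mathbb E\log\sum_ke^{y_k+\eta_k+Z_k},$$
where $Z$ is Gaussian with covariance $K$, and $\eta$ is a linear image of independent variables with densities as above. Its Hessian has property N.

Along $K+\theta U$ we have $\partial_\theta f=\frac12U\cdot\nabla^2f$. So the second derivative of $\min_y(f-\nu\cdot y)$ equals $\frac14(\mathcal Q-b\cdot G^{-1}b)\le0$. By uniform approximation, this concavity in $K$ persists when the log-sum is replaced by a maximum and the independent variables are Gumbel.

*Several levels.* Let $m_1<\dots<m_r$ be the positive levels. Take a tree with branching numbers $n_1,\dots,n_r$, and let $I=\Sigma\times\{\text{leaves}\}$, with the law $\nu\otimes$ uniform.

Put the level-$0$ field at the root. At each node of depth $j$, put an independent copy of the level-$m_j$ field plus a standard Gumbel variable divided by $m_j$. Add a standard Gumbel variable to each element of $I$. By convexity and the symmetry of the tree, the minimization may be restricted to $y=V(\sigma)$.

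For independent standard Gumbel variables $\eta_k,\eta$, we have the identity in law
$$\max_k\,(Y_k+\eta_k/m)=\frac1m\log\sum_ke^{mY_k}+\eta/m .$$
Let $n_r,\dots,n_1$ tend to infinity in this order. By the law of large numbers, the expected maximum converges to $F(V,\mathsf K)$, after subtracting constants that do not depend on $V$ or $\mathsf K$. The required exponential moments are finite because the levels increase strictly and are below one. Jensen's inequality gives uniform integrability of the logarithms.

The functions are convex in $V$, and the limit of the objective is coercive modulo constants. The minima therefore converge, and $\mathcal E$ is concave. ∎
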